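# Hybrid likelihood with many quantile controls

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the maximum hybrid likelihood estimator when the control parameters are the quantiles at levels $1/k,\ldots,(k-1)/k$ and $k$ grows with the sample size $n$. Maximum empirical likelihood is a special case. When the model is right, we find the exact rate and the limit distribution for every order of growth with $k=o(n/\log^2n)$. The estimator is efficient if and only if $k=o(n^{1/4})$, and has a limit of Chernoff type between $n^{1/4}$ and $n^{2/5}$. Beyond $n^{2/5}$ it is asymptotically normal again, now through an extreme value mechanism, with errors of order $n^{-1/2}\{k/\log(k^{5/2}/n)\}^{1/4}$. Corresponding results are proved under smooth misspecification, where the smallest attainable order of error is $n^{-4/9}$. We also show that the chi-squared calibration of the minimized goodness-of-fit statistic breaks down exactly at the Mann–Wald order $n^{2/5}$.

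## 1. Introduction and summary

The hybrid likelihood of Hjort, McKeague and Van Keilegom (2018) is

$$
\mathrm{HL}_n(\theta)=L_n(\theta)^{1-a}\,\mathrm{EL}_n[\mu(\theta)]^a. \tag{1.1}
$$

Here $L_n$ is the likelihood of a parametric model, $\mathrm{EL}_n$ is the empirical likelihood for a vector $\mu$ of control parameters, and $a$ is the balance parameter. Among the controls suggested in that article are equally spaced quantiles, with estimating functions

$$
m_j(y,\mu)=I(y\le\mu_j)-j/k,\qquad j=1,\ldots,k-1. \tag{1.2}
$$

Dæhlen and Hjort (2024) developed the theory outside model conditions and used histograms to control the fit of the whole distribution. Their theorems need estimating functions that are differentiable in $\mu$, and they leave quantile controls as an open problem.

To control the whole distribution through (1.2), one must let $k$ grow. This looks harmless. The population criterion converges to the Kullback–Leibler divergence, and under the model the limit variance for fixed $k$ converges to the Cramér–Rao bound. We show that it is not harmless, and determine what happens instead. When the model is right, the maximizer $\hat\theta$ of (1.1) behaves as follows.

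| Number of cells | Order of the error | Limit distribution |
|---|---|---|
| $1\ll k\ll n^{1/4}$ | $n^{-1/2}$ | normal and efficient |
| $n^{1/4}\ll k\ll n^{2/5}$ | $(k/n)^{2/3}$ | Chernoff type |
| $k\asymp n^{2/5}$ | $n^{-2/5}$ | maximizer of a stationary Gaussian field minus a parabola |
| $n^{2/5}\ll k\ll n/\log^2n$ | $n^{-1/2}\{k/\log(k^{5/2}/n)\}^{1/4}$ | normal |

The table ends within a logarithmic factor of the order $n/\log n$, where empty cells make the empirical likelihood vanish. Its last line is our main result. There the estimator sits at the highest of a growing number of nearly independent random peaks. Its limit variance is a known multiple of the inverse Hessian, with no sandwich form even when the model is wrong.

For fixed $k$ and a correct model, asymptotic normality is due to Hjort, McKeague and Van Keilegom (2018). Empirical likelihood with a growing number of constraints is treated by Hjort, McKeague and Van Keilegom (2009), and by Peng and Schick (2018), who allow discontinuous constraints. These works give conditions under which the regular theory survives. Hong and Li (2023) showed that a fixed number of misspecified, discontinuous moments can give the generalized method of moments the cube root behaviour of Chernoff (1964) and Kim and Pollard (1990); see also Kang, Lee and Song (2025). Our Theorem 1 is of this general kind. Theorems 2 and 3 lie outside that theory, since the estimation error is then at least as large as a cell and the noise is no longer Brownian.

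The problem is also connected with chi-squared testing. Mann and Wald (1942) recommended a number of equiprobable cells of order $n^{2/5}$. Watson (1957) and Moore (1971) treated a fixed number of cells placed by an estimated parameter, and Morris (1975) treated a growing number of non-random cells. We know of no earlier limit theory beyond the regular range for optimizing over a growing number of moving cells.

Section 2 describes the empirical likelihood function, Section 3 gives the limit theorems, and Section 4 draws consequences for the choice of $k$. The proofs are in the supplementary material.

## 2. Empirical likelihood with quantile controls

Let $Y_1,\ldots,Y_n$ be i.i.d. with distribution function $F$ and density $g$. The model has densities $f_\theta$, distribution functions $F_\theta$ and score $u(y,\theta)$, with $\theta$ in a compact convex set $\Theta\subset\mathbb R^p$. Put $\mu(\tau,\theta)=F_\theta^{-1}(\tau)$.

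The controls $\mu(j/k,\theta)$ cut the line into $k$ cells. Let $N_j(\theta)$ be the number of observations in cell $j$, and $\pi_j(\theta)$ its probability under $F$. The constraints give each cell weight $1/k$, and it is optimal to share this weight equally within the cell. Normalizing $\mathrm{EL}_n$ as a likelihood ratio, we get

$$
-\log\mathrm{EL}_n[\mu(\theta)]=\sum_{j=1}^kN_j(\theta)\log\frac{kN_j(\theta)}n \tag{2.1}
$$

if no cell is empty, and $\mathrm{EL}_n=0$ otherwise. Write $\nu_j=n\pi_j$, $\rho_j=\log(k\pi_j)$ and $\phi(x,y)=x\log(x/y)-x+y$. Then (2.1) equals $nD_k(\theta)+A(\theta)+Q(\theta)$, where

$$
D_k=\sum_j\pi_j\rho_j,\qquad A=\sum_j\rho_j(N_j-\nu_j),\qquad Q=\sum_j\phi(N_j,\nu_j). \tag{2.2}
$$

The term $Q$ causes the new phenomena, and an informal description may help. It is roughly half a chi-squared statistic, with variance $k/2$. If all cells are shifted by $x$ cell widths, the old and new statistics have correlation about

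$$
\{x\}^2+(1-\{x\})^2=\tfrac23+\tfrac13\omega(x),\qquad \omega(x)=1-6\{x\}(1-\{x\}), \tag{2.3}
$$

where $\{x\}$ is the fractional part. The function $\omega$ is periodic with mean zero. The same constant $2/3$ occurs for the averaged shifted histograms of Scott (1985). Thus two thirds of the variance of $Q$ is common to all nearby $\theta$. The remaining part, of variance $k/6$, is renewed when $\theta$ moves by a large multiple of $1/k$, and it competes with the curvature of the population criterion.

## 3. Hybrid likelihood

Fix $a\in(0,1]$ and let $h_n=\log\mathrm{HL}_n$. The maximum hybrid likelihood estimator $\hat\theta$ is any measurable choice with $h_n(\hat\theta)\ge\sup_\Theta h_n-1/n$. Its target $\theta_0$, which may depend on $k$, minimizes the hybrid divergence of Dæhlen and Hjort (2024). Here that divergence is

$$
d_{a,k}(\theta)=(1-a)\,\mathrm{KL}(g,f_\theta)+aD_k(\theta).
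$$

### 3.1 Regularity conditions

We assume that $g$ and all $f_\theta$ are continuous and positive on a common open interval, and zero outside it. Put

$$
H(\tau,\theta)=F[\mu(\tau,\theta)],\qquad w(\tau,\theta)=\partial_\tau H(\tau,\theta)=(g/f_\theta)[\mu(\tau,\theta)].
$$

Throughout, $c$ and $C$ are positive constants. An *envelope* is a function $\Lambda(\tau)=C\log^C[1/\{\tau(1-\tau)\}]$.

**(C1)** $\mathrm{KL}(g,f_\theta)$ has a unique minimizer $\theta_*$, interior to $\Theta$, with positive definite Hessian $J$.

**(C2)** The functions $\log w(\tau,\theta)$, $\log H(\tau,\theta)$, $\log\{1-H(\tau,\theta)\}$ and $\log f_\theta[F^{-1}(\tau)]$ have $\theta$-derivatives of orders one to three that are bounded by an envelope.

**(C3)** $w(\tau)=w(\tau,\theta_*)$ extends to a positive, continuously differentiable function on $[0,1]$.

**(C4)** $u_*(\tau)=u[\mu(\tau,\theta_*),\theta_*]$ satisfies $\|u_*'(\tau)\|\le C\{\tau(1-\tau)\}^{-C}$. For all unit vectors $e$ and all $x>0$, the set $\{\tau:|e^Tu_*(\tau)|\le x\}$ has measure at most $Cx^c$.

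The model is right exactly when $w\equiv1$. We put $\iota=0$ in that case and $\iota=1$ otherwise. If $\iota=0$, then $\theta_0=\theta_*$ and $J$ is the Fisher information.

**(C5)** $k\to\infty$ and $k=o(n/\log^2n)$. If $\iota=1$, then also $k=O(n^{5/6})$.

**Remark 1.** The conditions hold for the normal, logistic and Gumbel location-scale models, and hence for the log-normal, log-logistic and Weibull models. The true density can be any $g=f_{\theta_*}\,w(F_{\theta_*})$, where $w$ is a smooth positive density on $[0,1]$ with $\int u_*w=0$. Log-concavity gives (C1), and differentiation gives (C2) and the first part of (C4).

For the second part, the standardized score is $(\psi(y),\,y\psi(y)-1)$, where $\psi$ is increasing with a simple zero. Its inner product with $e$ is $\psi(y)[e_1+e_2\{y-1/\psi(y)\}]$, and $y-1/\psi(y)$ has slope at least one on each side of that zero. The bound follows by treating $|e_2|\ge x^{1/4}$ and $|e_2|<x^{1/4}$ separately.

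### 3.2 The hybrid likelihood function and its maximizer

The movement of the cells is described by $\beta(\tau)=\int_0^\tau u_*$. Define

$$
\gamma_1(x)=\int_0^1\frac{w'(\tau)^2}{w(\tau)}\,|x^T\beta(\tau)|\,d\tau,\qquad
\gamma_2(x)=2\int_0^1|x^T\beta(\tau)|\,d\tau,
$$

$$
R(s)=\int_0^1\omega[s^T\beta(\tau)]\,d\tau .
$$

Let $\mathbb X$ be a continuous, centred, stationary Gaussian field on $\mathbb R^p$ with covariance function $R$. When $k=O(n^{2/5})$, the relevant rate is

$$
r_n=n^{-1/2}+\iota\,(nk)^{-1/3}+(k/n)^{2/3}. \tag{3.1}
$$

**Theorem 1.** *Assume (C1)–(C5) and $k=o(n^{2/5})$. Suppose the three terms of (3.1), divided by $r_n$, converge to $c_0,c_1,c_2$. Let*

$$
Z(x)=c_0x^T\zeta+aW(x)-\tfrac12x^TJx,
$$

*where $\zeta\sim\mathrm N(0,J)$, and $W$ is an independent, continuous, centred Gaussian field with $W(0)=0$ and $\mathrm{Var}[W(x)-W(y)]=(c_1^3\gamma_1+c_2^3\gamma_2)(x-y)$. Then*

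$$
\Big(\frac{\hat\theta-\theta_0}{r_n},\ \frac{h_n(\hat\theta)-h_n(\theta_0)}{nr_n^2}\Big)\xrightarrow{d}(\operatorname{argmax}Z,\ \max Z).
$$

The ratios always converge along subsequences. In Theorem 1 the error is much smaller than a cell. At the order $n^{2/5}$ the two are comparable, and the periodic structure enters the limit.

**Theorem 2.** *Assume (C1)–(C4) and $k/n^{2/5}\to\kappa\in(0,\infty)$. Let*

$$
Z_\kappa(s)=6^{-1/2}a\kappa^{5/2}[\mathbb X(s)-\mathbb X(0)]-\tfrac12s^TJs .
$$

*Then*

$$
\Big(k(\hat\theta-\theta_0),\ \frac{k^2}n[h_n(\hat\theta)-h_n(\theta_0)]\Big)\xrightarrow{d}(\operatorname{argmax}Z_\kappa,\ \max Z_\kappa).
$$

When $k/n^{2/5}\to\infty$, we replace (3.1) by

$$
r_n=\Big(\frac{a\sigma_n}{nz_n}\Big)^{1/2},\qquad \sigma_n=\Big(\frac k6\Big)^{1/2},\qquad z_n=\Big(p\log\frac{k^{5/2}}n\Big)^{1/2}. \tag{3.2}
$$

**Theorem 3.** *Assume (C1)–(C5) and $k/n^{2/5}\to\infty$. Then*

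$$
\frac{\hat\theta-\theta_0}{r_n}\xrightarrow{d}\mathrm N(0,J^{-1})
\qquad\text{and}\qquad
\frac{h_n(\hat\theta)-h_n(\theta_0)}{a\sigma_n}-z_n\xrightarrow{d}\mathrm N(0,1).
$$

**Remark 2.** The normality of $\hat\theta$ has an unusual source. Near the height of the maximum, raising a threshold by $y/z_n$ multiplies the intensity of peaks above it by $e^{-y}$. A quadratic penalty therefore gives the highest peak a Gaussian location.

**Remark 3.** The constants in (3.2) depend only on $n,k,p$ and $a$. Theorem 3 thus gives asymptotically valid confidence regions once $J$ is estimated by the observed information, whether or not the model is right. Since $\theta_0-\theta_*=o(1/k)$ by Lemma 1, the estimator may also be centred at $\theta_*$ in Theorems 2 and 3.

## 4. The number of control parameters

The theorems give exact answers to how many quantiles can be used.

**Corollary 1.** *Assume (C1)–(C5).*

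*(i) If the model is right, then $\sqrt n(\hat\theta-\theta_*)\xrightarrow{d}\mathrm N(0,J^{-1})$ if and only if $k=o(n^{1/4})$. The sequence is bounded in probability if and only if $k=O(n^{1/4})$.*

*(ii) If the model is wrong, no non-random sequence $\theta_n$ satisfies $\hat\theta-\theta_n=o_{\rm pr}(n^{-4/9})$. Moreover, $\hat\theta-\theta_0=O_{\rm pr}(n^{-4/9})$ if and only if $k\asymp n^{1/3}$.*

Part (ii) reflects two opposing effects. Adding quantiles reduces the systematic jump in $h_n$ when an observation changes cell, but increases the random one. In particular, the variance term of order $1/n$ in the focused information criterion of Dæhlen and Hjort (2024) does not carry over to these controls.

For $a=1$, the statistic $T_n=-2\log\mathrm{EL}_n[\mu(\hat\theta)]$ is the likelihood ratio statistic for $k$ equiprobable cells, minimized over the parameter. The rule of Fisher (1924) refers it to $\chi^2_{k-1-p}$. As $k\to\infty$, this amounts to

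$$
(T_n-k)/\sqrt{2k}\xrightarrow{d}\mathrm N(0,1). \tag{4.1}
$$

Let $b(y)=\mathrm E\,\phi(N,y)$, where $N$ is Poisson with mean $y$. By Lemma 2, $b(y)=\frac12+O(1/y)$.

**Corollary 2.** *Assume (C1)–(C5), that the model is right, and that $a=1$. Then (4.1) holds if and only if $k=o(n^{2/5})$. If $k/n^{2/5}\to\infty$, then*

$$
\frac{T_n-2k\,b(n/k)}{\sqrt{2k}}+\frac{z_n}{\sqrt3}\xrightarrow{d}\mathrm N\big(0,\tfrac23\big).
$$

Above the Mann–Wald order, fitting even a single parameter therefore removes a third of the variance of the statistic.

## 5. Concluding remarks

The results cover i.i.d. data, a fixed balance parameter and $k\to\infty$. Condition (C3) allows misspecification of fixed size, but requires the tails of $g$ to be comparable to those of $f_{\theta_*}$. Without it the outermost cells may dominate, and we have not treated that case.

The bound $k=O(n^{5/6})$ under misspecification serves to make a bias of order $(k/n)^2$ negligible. This bias is absent when the model is right. The range between $n/\log^2n$ and $n/\log n$ remains open. As is usual for Gaussian extremes, convergence in Theorem 3 should be expected to be slow.

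The effects arise because the cell boundaries move with $\theta$. They do not concern the histogram controls of Dæhlen and Hjort (2024), whose boundaries stay fixed during the maximization.

---

# Supplementary material

Constants and envelopes may change from line to line. A dot denotes the gradient in $\theta$. We write

$$
t=\theta-\theta_0,\qquad \nu=n/k,\qquad \mathcal N=\{\theta:\|t\|\le n^{-1/5}\}.
$$

We work with the uniform variables $V_i=F(Y_i)$. Cell $j$ is then $C_j(\theta)=(H_{j-1}(\theta),H_j(\theta)]$, where $H_j(\theta)=H(j/k,\theta)$. Put $\Lambda_j=\Lambda[(j-\frac12)/k]$. For every envelope, $k^{-1}\sum_j\Lambda_j\le C$ and $\max_j\Lambda_j\le C\log^Ck$.

The notation $\xi\prec\varepsilon$ means that, for some $C$ and with probability tending to one, $|\xi|\le\varepsilon\log^Cn$ simultaneously for all arguments considered.

We use two results on normal approximation.

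**(G1)** (Chernozhukov, Chetverikov and Kato, 2017, Prop. 2.1.) Let $\xi_1,\ldots,\xi_m$ be independent centred vectors in $\mathbb R^N$. Suppose $m^{-1}\sum_l\mathrm E\xi_{li}^2\ge c$, $\mathrm E\xi_{li}^4\le C$ and $\mathrm E\max_i\xi_{li}^4\le L^4$, with $L\ge1$. Then the distribution function of $m^{-1/2}\sum_l\xi_l$ is uniformly within $C'\{L^4\log^7(Nm)/m\}^{1/6}$ of the centred normal one with the same covariance.

**(G2)** (Chernozhukov, Chetverikov, Kato and Koike, 2022, Prop. 2.1.) Suppose two centred normal vectors in $\mathbb R^N$ have variances at least $c$, and covariances differing entrywise by at most $\varepsilon$. Then their distribution functions are uniformly within $C'\varepsilon^{1/2}\log N$.

## S1. The population criterion

Put $\Delta_j=\rho_{j+1}(\theta_0)-\rho_j(\theta_0)$.

**Lemma 1.** *(a) The first three $\theta$-derivatives of $\rho_j$ are bounded by $\Lambda_j$. The first two $\theta$-derivatives of $H$ are bounded, and $\dot H(\tau,\theta_*)=-w(\tau)\beta(\tau)$.*

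*(b) For large $k$, the minimizer $\theta_0$ is unique, and $\theta_0-\theta_*=o(1/k)$. The difference $d_{a,k}(\theta)-d_{a,k}(\theta_0)$ is at least $c\|t\|^2$ on $\Theta$, and equals $\frac12t^TJt+o(\|t\|^2)$ on $\mathcal N$.*

*(c) Uniformly in $j$ and $\theta\in\mathcal N$,*

$$
k\pi_j(\theta)=w(j/k)+o(1),\qquad k\Delta_j=(w'/w)(j/k)+\iota\,o(\Lambda_j).
$$

*Proof.* Let $v=H(\tau,\theta)$. The bounds on $\log H$ and $\log(1-H)$, together with (C3), show that any envelope at $v$ is bounded by an envelope at $\tau$. Conversely, $\tau=\int_0^v(f_\theta/g)\circ F^{-1}$, and the integrand is at least $e^{-\Lambda}$. Integrating over $[v/4,v/2]$ gives $\log(1/\tau)\le\Lambda(v)$, and $1-\tau$ is treated likewise. Hence, for every envelope,

$$
\sup_\theta\int\Lambda(\tau)w(\tau,\theta)\,d\tau<\infty,\qquad \sup_\theta\int\Lambda[F(y)]f_\theta(y)\,dy<\infty. \tag{S1.1}
$$

These bounds justify the differentiations under the integral sign below. They also give $\sum_j\pi_j(\theta)\Lambda_j\le C$.

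An envelope varies by a bounded factor over each inner cell, so the bound on $\log w$ controls the derivatives of $\rho_j$ there. For the two outer cells we use the bounds on $\log H$ and $\log(1-H)$. The derivatives of $H=\int_0^\tau w$ are bounded by (S1.1). Differentiating $F_\theta[\mu(\tau,\theta)]=\tau$ gives the formula for $\dot H$. This proves (a).

It follows that $D_k$ has three derivatives bounded uniformly in $k$. By Jensen's inequality and Fatou's lemma, $D_k\to\int w\log w=\mathrm{KL}$ pointwise in $\theta$. By the Arzelà–Ascoli theorem, the convergence holds in $C^2(\Theta)$. With (C1), this proves (b), except for the order of $\theta_0-\theta_*$.

For that order, let $j(\tau)=\lceil k\tau\rceil$. Since the gradient of $\mathrm{KL}$ vanishes at $\theta_*$,

$$
k\dot D_k(\theta_*)=\int\dot w(\tau,\theta_*)\cdot k[\rho_{j(\tau)}(\theta_*)-\log w(\tau)]\,d\tau .
$$

By (C3), the second factor is bounded and has integral $O(k^{-2})$ over each cell. It therefore tends weakly to zero. As $\dot w$ is integrable, $\dot D_k(\theta_*)=o(1/k)$, and so $\theta_0-\theta_*=o(1/k)$.

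Part (c) follows from (C3) and $|\rho_j(\theta)-\rho_j(\theta_*)|\le\Lambda_j\|\theta-\theta_*\|$. ∎

**Lemma 2.** *We have $b(y)=\frac12+O(1/y)$ as $y\to\infty$. The function $B(\theta)=\sum_jb[\nu_j(\theta)]$ satisfies*

$$
|B(\theta)-B(\theta_0)|\le C\iota\,k^2\|t\|/n+Ck\|t\|^2\qquad(\theta\in\Theta).
$$

*Proof.* With $\eta=(N-y)/\sqrt y$, we have the elementary inequality

$$
|\phi(N,y)-\eta^2/2|\le|\eta|^3/\sqrt y. \tag{S1.2}
$$

Thus $b(y)\to\frac12$. Differentiating a Poisson expectation amounts to taking a forward difference. The second forward difference of $x\log x$ is $(x+1)^{-1}+O[(x+1)^{-3}]$. Also $\mathrm E(N+1)^{-1}=(1-e^{-y})/y$ and $\mathrm E(N+1)^{-3}\le\min(1,6y^{-3})$. Hence

$$
b''(y)=-e^{-y}/y+O[\min(1,y^{-3})].
$$

Integrating from infinity gives the first claim, and $|yb'|+|y^2b''|\le C\min(1,1/y)$.

By Lemma 1, the Hessian of $B$ is therefore $O(k)$ on $\Theta$, and $\dot B(\theta_0)=O(k/\nu)$. If $\iota=0$, all $\nu_j(\theta_0)$ equal $\nu$, so $\dot B(\theta_0)=b'(\nu)\sum_j\dot\nu_j=0$. ∎

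## S2. An expansion of the hybrid likelihood function

Extend the sample to an infinite sequence, and let $n'$ be an independent Poisson variable with mean $n$. Then $V_1,\ldots,V_{n'}$ form a Poisson process. Using the counts of this process, define

$$
U(\theta)=\sum_jU_j(\theta),\qquad U_j=\frac{(N_j-\nu_j)^2-N_j}{2\nu_j},\qquad
S(\theta)=-\sum_{j<k}\Delta_j\,\alpha[H_j(\theta)],
$$

where $\alpha(v)=\#\{i\le n':V_i\le v\}-nv$. Put $\Xi=S+U$ and $\zeta_n=n^{-1/2}\sum_{i\le n'}u(Y_i,\theta_*)$.

The rate $r_n$ is given by (3.1) or (3.2), according to the case. In both cases $cn^{-1/2}\le r_n=o(n^{-1/4})$, and $r_n\ge cn^{-4/9}$ if $\iota=1$. In the case (3.2), we also have

$$
r_n\ge cn^{-2/5},\qquad kr_n\to\infty,\qquad nr_n^2\ge c(k/\log n)^{1/2}. \tag{S2.1}
$$

**Lemma 3.** *Under the assumptions of any of the three theorems, $\Pr(\hat\theta\in\mathcal N)\to1$. Uniformly on $\mathcal N$,*

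$$
h_n(\theta)-h_n(\theta_0)=\sqrt n\,t^T\zeta_n-a[\Xi(\theta)-\Xi(\theta_0)]-\tfrac n2t^TJt+o_{\rm pr}(1)\,n(\|t\|+r_n)^2 .
$$

*Proof.* We call a term negligible if it can be absorbed in the last one.

*Step 1: a grid.* Cover $\Theta$ by cubes of side $n^{-4}$, with one grid point of $\Theta$ in each. An observation changes cell within a given cube with probability at most $Ckn^{-4}$. By a union bound, with probability $1-O(n^{-2})$, at most $2p$ of the first $2n$ observations change cell in any one cube.

Write $\eta_j=(N_j-\nu_j)/\sqrt{\nu_j}$. Since $\nu_j\asymp\nu\gg\log n$ on $\mathcal N$, Bernstein's inequality on the grid gives

$$
\max_j\sup_{\mathcal N}|\eta_j|\le C\sqrt{\log n} \tag{S2.2}
$$

with probability tending to one. This holds simultaneously for all sample sizes within $\sqrt{n\log n}$ of $n$. In particular, no cell is empty on $\mathcal N$, and $Q$ and $U$ oscillate by $O(\sqrt{\log n/\nu})$ on each cube there.

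We will also use that an event concerning the multinomial counts has at most $e\sqrt n$ times its probability under independent Poisson counts.

*Step 2: localization.* On the grid, $A\prec\sqrt n$ by Hoeffding's inequality. For Poisson counts, $\Pr[\phi(N_j,\nu_j)>x]\le2e^{-x}$ whatever the mean, so Bernstein's inequality gives $Q-B\prec\sqrt k$. Moving one observation changes the sum in (2.1) by $O(\log n)$. The centred log-likelihood ratio is $O_{\rm pr}(\sqrt n)$ uniformly, by (C2). Hence

$$
h_n(\theta)-h_n(\theta_0)\le-n[d_{a,k}(\theta)-d_{a,k}(\theta_0)]-a[B(\theta)-B(\theta_0)]+\sqrt n\log^Cn
$$

on $\Theta$, with probability tending to one. Empty cells only lower the left side. Lemmas 1 and 2 and (C5) now give $\|\hat\theta-\theta_0\|\prec n^{-1/4}$.

On $\mathcal N$, the term $B(\theta)-B(\theta_0)$ is negligible, because $k=o(n)$ and $\iota k^2/n^2=o(r_n)$.

*Step 3: the linear terms.* Let $S^\circ$ and $U^\circ$ be $S$ and $U$ computed from the first $n$ observations. Let $j(v,\theta)$ be the cell containing $v$. By summation by parts,

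$$
A(\theta)-A(\theta_0)-[S^\circ(\theta)-S^\circ(\theta_0)]-t^T\sum_{i\le n}\dot\rho_{j(V_i,\theta_0)}(\theta_0) \tag{S2.3}
$$

is the centred sum of the variables

$$
\rho_{j(V_i,\theta)}(\theta)-\rho_{j(V_i,\theta)}(\theta_0)-t^T\dot\rho_{j(V_i,\theta_0)}(\theta_0).
$$

These are bounded by $\|t\|\log^Cn$. They are bounded by $\|t\|^2\log^Cn$ unless $V_i$ changes cell, which has probability at most $Ck\|t\|$. By Bernstein's inequality and Step 1, (S2.3) is

$$
\prec\sqrt n\,\|t\|\min(1,k\|t\|)^{1/2}+n^{-1/5}.
$$

This is negligible, since $\min\{(nr_n^2)^{-1},\,k/(nr_n)\}\le n^{-c}$.

By Taylor expansion, the centred log-likelihood ratio is its linear term plus $O_{\rm pr}(\sqrt n\|t\|^2+n\|t\|^3)$. If $\iota=0$, then $-\dot\rho_j(\theta_0)$ is the average of $u_*$ over cell $j$, and these averages converge to $u_*$ in $L^2$. The two linear terms of $h_n$ then add up to $\sqrt n\,t^T[\zeta_n+o_{\rm pr}(1)]$. If $\iota=1$, both of them and $\sqrt n\,t^T\zeta_n$ are $O_{\rm pr}(\sqrt n\|t\|)$, which is negligible.

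*Step 4: from $Q$ to $U^\circ$.* For Poisson counts, the variables $\phi(N_j,\nu_j)-b(\nu_j)-U_j$ are independent and centred. By (S1.2), they are bounded by $C(1+|\eta_j|^3)/\sqrt\nu$. Truncate at $|\eta_j|\le C\sqrt{\log n}$ and apply Bernstein's inequality on the grid. With Step 1, this gives

$$
\sup_{\mathcal N}|Q-B-U^\circ|=O_{\rm pr}\big(\sqrt{k\log n/\nu}+\nu^{-1/2}\log^3n\big). \tag{S2.4}
$$

If $k=O(n^{2/5})$, this tends to zero. Otherwise it is $o_{\rm pr}(\sqrt{k/\log n})$, because $\nu/\log^2n\to\infty$. It is negligible in both cases.

*Step 5: from $n$ to $n'$.* Adding observation $l$ increases $U$ by $N_j/\nu_j-1$, where $j$ is its cell and $N_j$ is the previous count. The conditional mean of this increment is $(l-1)/n-1$, which does not depend on $\theta$.

Stop the centred sum when the bound (S2.2) first fails. Its increments are then at most $C\sqrt{\log n/\nu}$. The maximal Azuma inequality over $|l-n|\le\sqrt{n\log n}$, together with Step 1, gives

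$$
U(\theta)-U^\circ(\theta)-e_n\prec k^{1/2}n^{-1/4}, \tag{S2.5}
$$

where $e_n=O_{\rm pr}(1)$ does not depend on $\theta$. The right side is negligible.

Finally, $\sum_j|\Delta_j|\le C\iota$. The number of added or deleted observations in any interval of length $x$ is $\prec1+\sqrt nx$. So the increments of $S$ and $S^\circ$ differ by $\prec\iota(1+\sqrt n\|t\|)$, which is negligible too. ∎

## S3. The covariance function

Suppose $N$ and $N'$ are Poisson counts of two sets, with means $y$ and $y'$, and the count of the intersection has mean $y_0$. Then $(N-y)^2-N$ and $(N'-y')^2-N'$ have covariance $2y_0^2$. Both are uncorrelated with all linear statistics of the process. Therefore

$$
\mathrm{Cov}[U(\theta),U(\theta')]=\frac12\sum_{j,l}\frac{|C_j(\theta)\cap C_l(\theta')|^2}{\pi_j(\theta)\pi_l(\theta')}. \tag{S3.1}
$$

**Lemma 4.** *We have $R(0)=1$, $1-R(s)\le C\|s\|$ and $|R(s)|\le C\|s\|^{-c}$. If $k\ge cn^{2/5}$, then, uniformly for $\theta,\theta'\in\mathcal N$,*

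$$
k^{-1}\mathrm{Cov}[U(\theta),U(\theta')]=\tfrac13+\tfrac16R[k(\theta'-\theta)]+O(n^{-c}).
$$

*Proof.* The first two statements hold because $\omega(0)=1$, $\omega$ is Lipschitz and $\beta$ is bounded.

Next, let $\|s\|$ be large and put $\epsilon=\|s\|^{-c'}$, with $c'>0$ sufficiently small. We claim that

$$
\int_\epsilon^{1-\epsilon}\omega[\varphi(\tau)]\,d\tau=O(\|s\|^{-c''})
\quad\text{if }|\varphi'-s^Tu_*|\le C\|s\|^{1-c}\text{ on }[\epsilon,1-\epsilon], \tag{S3.2}
$$

for some $c''>0$. Divide the range into intervals of length about $\|s\|^{-1/2}$. By (C4), those on which $|s^Tu_*|\le\epsilon\|s\|$ throughout have total length at most $C\epsilon^c$.

On any other interval $I$, the derivative bound in (C4) gives $\varphi'=\ell\,[1+O(\epsilon)]$ for a constant $\ell$ with $|\ell|\ge\epsilon\|s\|$. Since $\omega$ has a bounded primitive,

$$
\int_I\omega(\varphi)=\ell^{-1}\int_I\omega(\varphi)\varphi'+O(\epsilon|I|)=O\Big(\frac1{\epsilon\|s\|}+\epsilon|I|\Big).
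$$

Summing over the intervals proves (S3.2). Taking $\varphi=s^T\beta$ gives the decay of $R$.

Now put $s=k(\theta'-\theta)$, $T(\tau)=F_{\theta'}[\mu(\tau,\theta)]$ and $\varphi(\tau)=k[T(\tau)-\tau]$. Let $I_n=[n^{-c},1-n^{-c}]$ with a small exponent. On $I_n$,

$$
\varphi=s^T\beta+O(\|s\|n^{-c}),\qquad \varphi'=s^Tu_*+O(\|s\|n^{-c}). \tag{S3.3}
$$

For the first relation, use $H[T(\tau),\theta']=H(\tau,\theta)$, Lemma 1(a), and the fact that $w(\cdot,\theta')=w(\tau)+O(n^{-c})$ within distance $Cn^{-1/5}$ of $\tau$. For the second, expand $T'(\tau)=(f_{\theta'}/f_\theta)[\mu(\tau,\theta)]$ using (C2). Then apply (C4), noting that $F_{\theta_*}[\mu(\tau,\theta)]=\tau+O(n^{-1/5})$.

In the coordinate $kF_{\theta'}(y)$, the cells of $\theta'$ are the unit intervals. A cell $j$ of $\theta$ with levels in $I_n$ has right endpoint $j+\varphi(j/k)$ and length $1+O(n^{-c})$. On this cell and the unit intervals it meets, the density of $F$ is constant up to a factor $1+O(n^{-c})$. By (2.3), its contribution to the double sum in (S3.1) is

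$$
\tfrac23+\tfrac13\omega[\varphi(j/k)]+O(n^{-c}).
$$

Each of the remaining $O(kn^{-c})$ cells contributes at most one. Since $\varphi$ changes by $O(n^{-c})$ across a cell,

$$
k^{-1}\mathrm{Cov}[U(\theta),U(\theta')]=\tfrac13+\tfrac16\int_{I_n}\omega(\varphi)+O(n^{-c}).
$$

If $\|s\|\le n^{c/2}$, with $c$ as in (S3.3), we may replace $\varphi$ by $s^T\beta$. Otherwise $n^{c/2}<\|s\|\le n$, and both the integral and $R(s)$ are bounded by a negative power of $n$, by (S3.2). ∎

## S4. Proving Theorems 1 and 2

Here $k=O(n^{2/5})$. Put $W_n(x)=-[\Xi(\theta_0+r_nx)-\Xi(\theta_0)]/(nr_n^2)$.

*Tightness.* Fix $q>\max(4,2p)$. Let $\theta,\theta'\in\mathcal N$ and $\delta=\|\theta-\theta'\|$, and suppose first that $1/n\le\delta\le1/k$. Each boundary moves by at most $C\delta$. Since $U_j=\frac12(\eta_j^2-1-\eta_j/\sqrt{\nu_j})$, Poisson moment bounds give

$$
\|U_j(\theta)-U_j(\theta')\|_q\le C\sqrt{k\delta},\qquad
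\|\alpha[H_j(\theta)]-\alpha[H_j(\theta')]\|_q\le C\sqrt{n\delta}. \tag{S4.1}
$$

Both sequences are centred and $m$-dependent in $j$, with $m$ bounded. Also $\sum_j\Delta_j^2\le C\iota/k$. Splitting into $m+1$ sums of independent terms and using the Marcinkiewicz–Zygmund inequality, we get

$$
\|U(\theta)-U(\theta')\|_q\le Ck\sqrt\delta,\qquad
\|S(\theta)-S(\theta')\|_q\le C\iota\big(\sqrt{n\delta/k}+\sqrt n\,\delta\big). \tag{S4.2}
$$

These bounds persist for $\delta>1/k$. The first does so because $\|U(\theta)\|_q\le C\sqrt k$, and the second by the triangle inequality. Hence

$$
\|W_n(x)-W_n(y)\|_q\le C(\|x-y\|^{1/2}+\|x-y\|)\quad\text{when }r_n\|x-y\|\ge1/n.
$$

On a cube of side $1/n$ in $\theta$, each boundary is crossed by $\prec1$ points. By (S2.2), the oscillation of $\Xi$ there is $\prec k\nu^{-1/2}+\iota\le n^{-c}\,nr_n^2$.

Kolmogorov's chaining argument on the grid of mesh $1/n$ now shows that $W_n$ is asymptotically equicontinuous on compact sets. It also gives $\mathrm E\max_{\|x\|\le M}|W_n(x)|\le CM$ on that grid, for $M\ge1$. Markov's inequality on dyadic shells, combined with Lemma 3, yields $\hat\theta-\theta_0=O_{\rm pr}(r_n)$.

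*Finite-dimensional limits.* Split $\zeta_n$ into centred contributions from the cells $C_j(\theta_0)$. Any fixed linear combination of $\zeta_n$ and finitely many $W_n(x)$ is then a sum of $k$ centred $m$-dependent terms, with $m$ bounded. By (S4.1), term $j$ has $L^4$ norm at most $\Lambda_jk^{-1/2}$. The fourth moments thus sum to $O(1/k)$, and the central limit theorem for $m$-dependent arrays applies (Orey, 1958). It remains to identify the covariances.

In Theorem 1, we have $k\delta\to0$ when $\delta=O(r_n)$. By (S3.1) and Lemma 1,

$$
\mathrm{Var}[U(\theta)-U(\theta')]=\sum_j\frac{|C_j(\theta)\triangle C_j(\theta')|}{\pi_j(\theta)}+O(k^3\delta^2)=k^2[\gamma_2(\theta-\theta')+o(\delta)],
$$

$$
\mathrm{Var}[S(\theta)-S(\theta')]=n\sum_j\Delta_j^2\,|H_j(\theta)-H_j(\theta')|=\iota\,\frac nk[\gamma_1(\theta-\theta')+o(\delta)].
$$

The process $U$ is uncorrelated with $S$ and $\zeta_n$. If $\iota=0$, then $S=0$ and $\mathrm{Var}\,\zeta_n=J$. If $\iota=1$, then $c_0=0$ and $\zeta_n$ drops out. By Lemma 3, the process $[h_n(\theta_0+r_nx)-h_n(\theta_0)]/(nr_n^2)$ therefore converges weakly to $Z$ on compact sets.

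In Theorem 2, we have $r_n\asymp1/k$. The term $\zeta_n$ drops out, and so does $S$, by (S4.2). By Lemma 4,

$$
k^{-1}\mathrm{Var}[U(\theta_0+s/k)-U(\theta_0+s'/k)]\to\tfrac13[1-R(s-s')].
$$

This is the increment variance of $6^{-1/2}\mathbb X$. So $(k^2/n)[h_n(\theta_0+s/k)-h_n(\theta_0)]$ converges weakly to $Z_\kappa$ on compact sets.

*The maximizer.* For $x\ne0$, the function $x^T\beta$ has non-zero derivative almost everywhere, by (C4). Its level sets are therefore null. Hence $\gamma_2(x)>0$ and $R(x)<1$, and also $\gamma_1(x)>0$ if $\iota=1$.

Each limit process is thus either a strictly concave quadratic or has non-degenerate increments. It tends to $-\infty$ at infinity, by the maximal inequality above and the Borel–Cantelli lemma. Its maximizer is almost surely unique, by Kim and Pollard (1990, Lemma 2.6). The argmax theorem (van der Vaart and Wellner, 1996, Thm. 3.2.2) and continuity of the supremum complete both proofs. ∎

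## S5. Proving Theorem 3

We first need a result on Gaussian extremes with a trend. Results of this kind are classical; see Leadbetter, Lindgren and Rootzén (1983) and Piterbarg (1996). We prove the version needed, using the usual blocking method.

Call $\chi$ *admissible* if it is a positive definite quadratic form plus a bounded Lipschitz function. Write $\bar\Phi=1-\Phi$ for the normal tail.

**Lemma 5.** *Let $\lambda,z\to\infty$ with $2p\log\lambda=z^2+O(\log z)$. There are numbers $v=z+o(1)$ such that, for every admissible $\chi$,*

$$
\Pr\{z[\mathbb X(\lambda x)-v]\le\chi(x)\text{ for all }x\}\to\exp\Big(-\int e^{-\chi(x)}\,dx\Big).
$$

*The same holds if $x$ is restricted to sets containing the ball $\|x\|\le z^2$.*

*Proof.* Use the lattice of mesh $1/\lceil z^6\rceil$ in the variable $s=\lambda x$. By Lemma 4, there is an integer $\ell_0\le z^C$ with $|R(s)|\le z^{-5}$ for $\|s\|\ge\ell_0$. Tile $\mathbb R^p$ by cubes of side $\ell_1=\lceil z^{8p+1}\rceil\ell_0^{p+1}$. In each cube keep a core of side $\ell_1-\ell_0$, so that distinct cores are at least $\ell_0$ apart.

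Let $G(y)$ be the probability that the lattice maximum over one core exceeds $y$. Define $v$ by $G(v)=(\ell_1/\lambda)^p$. Since $\bar\Phi\le G\le z^C\bar\Phi$, we get $v^2=z^2+O(\log z)$, and so $v=z+o(1)$.

*Step 1: the tail of a core maximum.* By Ehrhard's (1983) inequality, $\Psi=\Phi^{-1}(1-G)$ is concave. Its zero $y_0$ is the median of the core maximum, so $0\le y_0\le C\sqrt{\log z}$. We have $\Psi(y)\le y$, and Gaussian isoperimetry gives $\Psi(y)\ge y-y_0$ for $y\ge y_0$.

By concavity, the slopes of $\Psi$ at $y>y_0$ therefore lie between $1$ and $y/(y-y_0)$. Also $\Psi(v)\sim z$. Since $G=\bar\Phi(\Psi)$, it follows that

$$
\frac{G(v+y/z)}{G(v)}\to e^{-y}\ \text{ locally uniformly},\qquad
\frac{G(v+y/z)}{G(v)}\le e^{-y/2}\ \text{ for }y\ge0. \tag{S5.1}
$$

*Step 2: reduction to the lattice.* For $\|x\|>z^2$, the threshold $v+\chi(x)/z$ is at least $c\|x\|^2/z$. Borell's inequality on unit cubes bounds the probability of an exceedance there by $C\lambda^pe^{-cz^6}$, which tends to zero.

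We therefore keep only the tiles meeting the ball $\|s\|\le\lambda z^2$. They contain $N\le C(\lambda z^8)^p\le e^{Cz^2}$ lattice points. Since $1-R(s)\le C\|s\|$, the inequalities of Dudley and Borell show that the oscillation on a mesh cube exceeds $z^{-3/2}$ with probability at most $Ce^{-cz^3}$. Passing to the lattice thus only changes $\chi$ by $o(1)$.

*Step 3: reduction to the cores.* A core contains at least $(\ell_1/2\ell_0)^p$ lattice points that are $\ell_0$ apart. Two of them both exceed $v$ with probability at most $\bar\Phi(2v/\sqrt3)$. Bonferroni's inequality gives $G(v)\ge\frac12(\ell_1/2\ell_0)^p\,\bar\Phi(v)$, and hence

$$
\bar\Phi(v-C/z)\le C'(\ell_0/\lambda)^p.
$$

At most $CN\ell_0/\ell_1$ lattice points lie outside the cores. An exceedance among them therefore has probability at most $Cz^{8p}\ell_0^{p+1}/\ell_1\le C/z$.

*Step 4: independence.* By (G2), making the cores independent changes the probability by at most $Cz^{-5/2}\log N$, which tends to zero. On each core, $\chi$ is constant up to a uniform $o(1)$. With one point $x_l$ from each rescaled core, the probability becomes

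$$
\prod_l\big\{1-G\big(v+[\chi(x_l)+o(1)]/z\big)\big\}+o(1).
$$

A tile has volume $G(v)$ in the variable $x$. By (S5.1) and dominated convergence, the product tends to $\exp(-\int e^{-\chi})$. ∎

*Proof of Theorem 3.* Put $z=z_n$ and $\lambda=kr_n$. Then $\lambda^2=6^{-1/2}ak^{5/2}/(nz)$, so Lemma 5 applies.

Let $\bar U$ be the Lebesgue average of $U$ over $\mathcal N$, and define

$$
X_n(s)=-[U(\theta_0+s/k)-\bar U]/\sigma_n,\qquad \|s\|\le kn^{-1/5}.
$$

The radius $kn^{-1/5}$ exceeds $n^{1/5}$, and $R$ decays polynomially. By Lemma 4, both $\mathrm{Var}\,\bar U$ and $\mathrm{Cov}[U(\theta),\bar U]$ therefore equal $k/3+O(kn^{-c})$. Consequently, uniformly in $s$ and $s'$,

$$
\mathrm{Cov}[X_n(s),X_n(s')]=R(s-s')+O(n^{-c}). \tag{S5.2}
$$

*Step 1: normal approximation.* Divide $[0,1]$ into $m=\lceil k^{1/4}\rceil$ equal intervals. Let $U^{(l)}(\theta)$ be the sum of $U_j(\theta)$ over the cells contained in interval $l$, and let $\bar U^{(l)}$ be its average over $\mathcal N$. These processes are independent for different $l$, however far the cells move.

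For each $\theta$, at most $m$ cells are left out. Their total contribution has variance at most $m/2$, and it is $\prec m$ by (S2.2). Leaving them out changes $X_n$ by $\prec k^{-1/4}$ and preserves (S5.2).

Consider the vectors $\xi_l=-\sqrt m\,[U^{(l)}(\theta)-\bar U^{(l)}]/\sigma_n$, indexed by a grid of mesh $n^{-4}$ in $\mathcal N$. Each $U^{(l)}(\theta)$ is a sum of at most $Ck/m$ independent centred terms with bounded moments. So the coordinates of $\xi_l$ have bounded moments of every fixed order. As the grid has at most $n^C$ points, (G1) applies with $L=n^\epsilon$ for any $\epsilon>0$.

By (G1), (G2) and (S5.2), the distribution function of $m^{-1/2}\sum_l\xi_l$ is uniformly within $o(1)$ of that of $\mathbb X$ on the grid. On the grid cubes, both $X_n$ and $\mathbb X$ oscillate by $O_{\rm pr}(n^{-c})$. Since $z\le C\sqrt{\log n}$, Lemma 5 gives

$$
\Pr\{z[X_n(\lambda x)-v]\le\chi(x)\text{ for all }\|x\|\le n^{-1/5}/r_n\}\to\exp\Big(-\int e^{-\chi}\Big) \tag{S5.3}
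$$

for admissible $\chi$. By approximation from above and below, the bounded part of $\chi$ may also be $y_1I_E+y_2I_{E^c}$, for a bounded box $E$.

The same decomposition and Lyapunov's theorem show that $X_n(0)$ and $\bar U/\sqrt{k/3}$ are each asymptotically standard normal.

*Step 2: the maximizer.* The increment $S(\theta)-S(\theta_0)$ is a centred Poisson sum of a function bounded by $(\|t\|+1/k)\log^Cn$. Indeed, a point is crossed by at most $C(1+k\|t\|)$ boundaries, and $|\Delta_j|\le\Lambda_j/k$. By Bernstein's inequality on the grid, the increment is $\prec\sqrt n(\|t\|+1/k)$. By (S2.1), both this term and $\sqrt n\,t^T\zeta_n$ are negligible.

Since $a\sigma_n=z\,nr_n^2$, Lemma 3 now reads

$$
\frac{h_n(\theta_0+r_nx)-h_n(\theta_0)}{nr_n^2}-z[v-X_n(0)]
=z[X_n(\lambda x)-v]-\tfrac12x^TJx+o_{\rm pr}(1)(1+\|x\|^2).
$$

Let $M_1$ and $M_2$ be the suprema of the left side over $E$ and $E^c$, within $\|x\|\le n^{-1/5}/r_n$. Apply (S5.3) to

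$$
\chi(x)=\tfrac12(1\pm\epsilon)x^TJx+y_1I_E(x)+y_2I_{E^c}(x)\pm\epsilon,
$$

and let $\epsilon\downarrow0$. This gives

$$
\Pr(M_1\le y_1,\,M_2\le y_2)\to\exp\Big(-e^{-y_1}\int_Ee^{-x^TJx/2}dx-e^{-y_2}\int_{E^c}e^{-x^TJx/2}dx\Big).
$$

Thus $e^{-M_1}$ and $e^{-M_2}$ converge to independent exponential variables, with the two integrals as rates. Ties have probability zero in the limit, so

$$
\Pr\Big(\frac{\hat\theta-\theta_0}{r_n}\in E\Big)=\Pr(M_1>M_2)+o(1)\to\frac{\int_Ee^{-x^TJx/2}dx}{\int e^{-x^TJx/2}dx}.
$$

This holds for every bounded box, which proves the first assertion. Since $\max(M_1,M_2)=O_{\rm pr}(1)$ and $v=z+o(1)$, we also have

$$
h_n(\hat\theta)-h_n(\theta_0)=a\sigma_n[z_n-X_n(0)+o_{\rm pr}(1)]. \tag{S5.4}
$$

The second assertion follows. ∎

## S6. Proving the corollaries

Every subsequence has a further subsequence along which one of the three theorems applies.

*Proof of Corollary 1.* The limit of $(\hat\theta-\theta_0)/r_n$ is never constant. In Theorems 1 and 2 it is symmetric. It is also non-zero with positive probability, because the limit process has positive variance at every non-zero point. So $r_n$ is the exact order of the error, and no other non-random centring can reduce it.

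If $\iota=0$, then $r_n=O(n^{-1/2})$ exactly when $k=O(n^{1/4})$. If $\iota=1$, then $r_n\ge cn^{-4/9}$, with equality of orders exactly when $k\asymp n^{1/3}$. This proves everything except the statement about efficiency.

If $k=o(n^{1/4})$, Theorem 1 gives the limit $J^{-1}\zeta$. If $k/n^{1/4}$ has a finite positive limit, then $c_0,c_2>0$. Condition on $\zeta$ and substitute $x=c_0J^{-1}\zeta+y$ in $Z$. Since $W$ has stationary increments, the limit of $\sqrt n(\hat\theta-\theta_*)$ is $J^{-1}\zeta$ plus an independent copy of

$$
c_0^{-1}\operatorname{argmax}_y\{aW(y)-\tfrac12y^TJy\}.
$$

This second term is not constant, so the sum is not $\mathrm N(0,J^{-1})$. ∎

*Proof of Corollary 2.* Under the model, $D_k(\theta_0)=A(\theta_0)=0$. By (S2.4) and (S2.5),

$$
T_n=2k\,b(\nu)+2U(\theta_0)-2[h_n(\hat\theta)-h_n(\theta_0)]+o_{\rm pr}(\sqrt k).
$$

Here $2U(\theta_0)/\sqrt{2k}$ is asymptotically standard normal. When $k=O(n^{2/5})$, Lemma 2 gives $2k\,b(\nu)=k+o(\sqrt k)$.

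If $k=o(n^{2/5})$, the bracket is $O_{\rm pr}(nr_n^2)=o_{\rm pr}(\sqrt k)$, and (4.1) follows.

If $k/n^{2/5}\to\kappa\in(0,\infty)$, Theorem 2 shows that the bracket divided by $\sqrt k$ has a non-negative limit that is positive with positive probability. Subtracting such a variable from a standard normal one changes its distribution, so (4.1) fails.

If $k/n^{2/5}\to\infty$, insert (S5.4) and $U(\theta_0)=\bar U-\sigma_nX_n(0)$. This gives

$$
T_n=2k\,b(\nu)+2\bar U-2\sigma_nz_n+o_{\rm pr}(\sqrt k).
$$

Since $\bar U/\sqrt{k/3}$ is asymptotically standard normal, the stated limit follows. Its variance is $2/3$, so (4.1) fails in this case too. ∎
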